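\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\coh}[1]{\ket{#1}_{\rm c}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Copy complexity of universal quantum matching and the value of entangled learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that an input state of dimension $d$ is supplied in $N$ copies and each
of $M$ template states in $K$ copies, all of them pure and unknown. The task is
to name a template whose fidelity with the input is within $\eps$ of the best.
A semiclassical machine must measure the templates before it meets the input,
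while a fully quantum machine may measure everything at once. We find how many
copies these machines need in order to work for all states in high dimension.
For the fully quantum machine, $N$ and $K$ of order $\eps^{-2}\log M$ are
necessary and sufficient. A semiclassical machine whose learning measurement is
separable across the templates needs $N=\Theta(d\log M/(\eps^2K))$. If the
learning measurement may be entangled, the answer is
$N=\Theta(d\log M/(\eps^2K\log K))$ over a wide range of $K$, and we determine it
within a factor $O(\log(\eps^{-1}\log M))$ for the remaining $K$. Entangled
learning thus has an unbounded advantage over separable learning, although its
output is classical. For $K\ge M$ it removes the dependence on the number of
templates up to a doubly logarithmic factor.
\end{abstract}
\maketitle

\section{Introduction}

A device that recognizes quantum patterns has to be told what the patterns are,
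and the natural way to tell it is to hand over samples. Quantum samples are hard
to store. One would like to measure them once and keep only the record, and it is
a basic question of quantum learning what this costs.

Template matching poses the question in a simple form \cite{SCJ,SC}. A machine
receives
\begin{equation}
\ket f^{\otimes N}\otimes\ket{g_1}^{\otimes K}\otimes\cdots\otimes\ket{g_M}^{\otimes K},
\end{equation}
where the \emph{input} $f$ and the \emph{templates} $g_j$ are unknown unit vectors
in $\C^d$. It returns an index $J$ and earns the score $F_J$, where
$F_j=|\ip{g_j}{f}|^2$. Three kinds of machine may be distinguished:
\begin{itemize}
\item[(1)] a \emph{fully quantum} machine applies an arbitrary probability operator
measure (POM) to all the systems;
\item[(2)] a \emph{semiclassical} machine applies a \emph{learning} POM to the
templates, and the classical outcome selects a \emph{classifier} POM that is
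applied to the input copies;
\item[(3)] a semiclassical machine has \emph{separable learning} if every element
of its learning POM is a sum of tensor products of positive operators, with one
factor for each template.
\end{itemize}
Kind (3) allows collective measurements on the $K$ copies of a template and any
amount of classical communication between templates.

Sasaki and Carlini \cite{SC} showed that (1) is strictly better than (2) for two
equatorial qubit templates with $K=1$ and uniform priors. In that example (3) is
as good as (2). They asked what happens for larger $K$, and whether learning can
require entanglement between the templates. Later work has mostly treated two
classes, with the input promised to equal one of the templates
\cite{HHH,GK,Sentis,FMG}. For pure qubits in that setting, (2) can be exactly as
good as (1) \cite{Sentis}.

Large gaps appear in high dimension. Anshu, Landau and Liu \cite{ALL} proved that
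estimating one overlap by local operations and classical communication takes
$\Theta(\max\{\eps^{-2},\sqrt d/\eps\})$ copies of each state, whereas the swap
test takes $O(\eps^{-2})$. Dimension gaps between coherent and measure-first
protocols for other tasks are given in Ref.~\cite{LTHC}. For many overlaps the
standard tool is a union bound, which multiplies the cost by $\log M$, as in
classical shadows \cite{HKP}. To our knowledge it was not known whether a
semiclassical machine must pay this factor, how template copies trade against
input copies when there are many templates, or whether (2) and (3) differ by more
than a constant.

Here we answer these questions for machines that are universal in the literal
sense. Put $F_*=\max_jF_j$. We call a machine \emph{$\eps$-accurate} if
\begin{equation}
F_*-\E F_J\le\eps\qquad\text{for all } f,g_1,\dots,g_M .
\end{equation}
The worst case replaces the independent uniform priors of Ref.~\cite{SC}, under
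which all the fidelities would be close to zero in high dimension. Let
$N_{\rm QM}\le N_{\rm SC}\le N_{\rm sep}$ be the least $N\ge1$ for which there is an
$\eps$-accurate machine of kind (1), (2) and (3), respectively. With natural
logarithms, write
\begin{equation}
L=\log M,\qquad \ell=\log(L/\eps).
\end{equation}

\begin{theorem}\label{main}
There are absolute constants $c,C,\eps_0>0$ such that the following holds for all
$M,d\ge2$ and $0<\eps\le\eps_0$. If $K<cL/\eps^2$, no machine is $\eps$-accurate.
If $K\ge CL/\eps^2$ and $d\ge K^{3/2}$, then
\begin{align}
N_{\rm sep}&\le C\,\frac{d}{K\eps^2}\,L, \label{sepU}\\
N_{\rm sep}&\ge c\,\frac{d}{K\eps^2}\,L
 &&\text{for all sufficiently large } d\ge d_0(M,K,\eps), \label{sepL}\\
N_{\rm SC}&\le C\,\frac{d}{K\eps^2}\Big(\ell+\frac{L}{\log K}\Big)
 &&\text{provided that } K\ge(L/\eps)^C, \label{scU}\\
N_{\rm SC}&\ge c\,\frac{d}{K\eps^2}\Big(1+\frac{L}{\log(2+K\eps^2/L)}\Big), \label{scL}\\
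cL/\eps^2&\le N_{\rm QM}\le CL/\eps^2 . \label{qm}
\end{align}
\end{theorem}

In the range $(L/\eps)^C\le K\le M^{1/\ell}$ the bounds match. For large $d$ they read
\begin{equation}\label{law}
N_{\rm QM}=\Theta\Big(\frac{\log M}{\eps^2}\Big),\qquad
N_{\rm SC}=\Theta\Big(\frac{d\log M}{\eps^2K\log K}\Big),\qquad
N_{\rm sep}=\Theta\Big(\frac{d\log M}{\eps^2K}\Big).
\end{equation}
So $K$ copies of each template, measured jointly, are worth $K\log K$ copies
measured separably. For every other $K\ge CL/\eps^2$ the theorem fixes $N_{\rm SC}$
within a factor $O(\ell)$. For $K\ge\max\{M,(L/\eps)^C\}$ and fixed $\eps$, the ratio
$N_{\rm sep}/N_{\rm SC}$ is at least of order $\log M/\log\log M$ when $d$ is large.

The new results are Eqs.~(\ref{sepL})--(\ref{scL}). The other bounds complete the
comparison. In particular, the upper bound in Eq.~(\ref{qm}) can also be extracted
from the analysis of the recovery measurement by Jeronimo, Huang and Liu
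\cite{JHL}. We use one recent theorem without proof.

\medskip\noindent\emph{Shadow tomography} \cite{JHL,GPSTW}. Given $m$ Hermitian
observables of norm at most one on a finite-dimensional space, there is a
measurement on $O(\gamma^{-2}\log(2m)\log(2m/p))$ copies of an unknown state that
estimates all their expectations within $\gamma$, except with probability $p$.
\medskip

Below, $c$ and $C$ denote positive absolute constants that may change from line to
line. We write $j_*$ for an index with $F_{j_*}=F_*$. In the constructions we prove
that the \emph{loss} $F_*-\E F_J$ is $O(\eps)$, which suffices after rescaling
$\eps$. Sums over measurement outcomes are integrals when the outcomes are
continuous.

\section{Semiclassical Matching Machine}

\subsection{Coherent states and the classifier}

It is convenient to regard copies of a pure state as photons in $d$ modes. Let
$\coh x$ be the coherent state with amplitude vector $x\in\C^d$. We use four
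standard facts.
\begin{itemize}
\item[(i)] Beam splitters turn $\coh x$ into $\bigotimes_i\coh{\sqrt{w_i}\,x}$ whenever
$w_i\ge0$ and $\sum_iw_i\le1$.
\item[(ii)] Heterodyne detection returns $x+\xi$, where $\xi$ is a standard complex
Gaussian vector, $\E\,\xi\xi^\dagger=I$.
\item[(iii)] After a displacement by $-\alpha$, the photon number in the mode given
by a unit vector $u$ is Poisson with mean $|\ip ux-\alpha|^2$.
\item[(iv)] Measuring the total photon number leaves a Poisson number of copies of
$x/|x|$, with mean $|x|^2$. The resulting mixture is the average of
$\coh{e^{i\varphi}x}$ over $\varphi$.
\end{itemize}
By (iv), $K$ copies of a state yield a phase-averaged coherent state of mean photon
number $K/2$, up to trace distance $e^{-K/6}$. The scores do not depend on global
phases. In designing a machine we may therefore assume that it holds two copies of
$\coh{\sqrt\kappa\,g_j}$ for each $j$, with $\kappa=K/4$, and three copies of
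$\coh{\sqrt n\,f}$, with $n\le N/6$. Here $f$ and the $g_j$ have fixed but unknown
phases. The added loss is at most $Me^{-K/6}+e^{-N/6}$, which is $O(\eps)$ in all
our constructions.

The classifier has to choose among $M$ tests that do not commute. The next lemma
does this, and it can take advice from \emph{screening} tests $P_j$ that need not
commute either. An effect is an operator between $0$ and $I$.

\begin{lemma}\label{select}
Let $P_1,\dots,P_M$ be effects on a system $A$ and $E_1,\dots,E_M$ effects on a
system $B$. For each $\beta>0$ and $T\ge1$ there is a POM on $AB^T$ whose outcome
$J$ on any state $\sigma\otimes\rho^{\otimes T}$ satisfies, for every $i$,
\begin{equation}
\E\mu_J\ge\mu_i-\frac\beta2-\frac{\log(1+s)+(1-\tr\sigma P_i)L}{\beta T},
\end{equation}
where $\mu_j=\tr\rho E_j$ and $s=\sum_j\tr\sigma P_j$.
\end{lemma}

\emph{Proof.} We run the method of exponential weights \cite{FS} with
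operator-valued weights, read out by the integral form of the pretty good
measurement \cite{BT}. For $0\le t\le T$ put
\begin{equation}
W_j^t=(P_j+I/M)\otimes(I+\beta E_j)^{\otimes t},\qquad S_t=\sum_jW_j^t,\qquad
\Pi_j^t=\int_0^\infty(S_t+u)^{-1}W_j^t(S_t+u)^{-1}du .
\end{equation}
The operator $S_t$ is bounded and at least $I$, and $\{\Pi_j^t\}_j$ is a POM. Choose
$t$ uniformly from $\{0,\dots,T-1\}$ and apply this POM.

Let $\langle\cdot\rangle$ denote expectation in $\sigma\otimes\rho^{\otimes T}$.
Averaging over copy $t+1$ is a unital positive map, so the operator Jensen
inequality \cite{Choi} gives the first step in
\begin{equation}
\langle\log S_{t+1}\rangle\le\Big\langle\log\Big(S_t+\beta\sum_j\mu_jW_j^t\Big)\Big\rangle
\le\langle\log S_t\rangle+\beta\sum_j\mu_j\langle\Pi_j^t\rangle .
\end{equation}
The second step bounds the operator concave logarithm by its tangent at $S_t$.
Summing over $t$ and using $\langle\log S_0\rangle\le\log(1+s)$, we get
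$\langle\log S_T\rangle\le\log(1+s)+\beta T\,\E\mu_J$. On the other hand, operator
monotonicity gives
\begin{equation}
\langle\log S_T\rangle\ge\langle\log W_i^T\rangle\ge-(1-\tr\sigma P_i)L+T(\beta\mu_i-\beta^2/2),
\end{equation}
because $\log(x+1/M)\ge-(1-x)L$ and $\log(1+\beta x)\ge\beta x-\beta^2/2$ for
$0\le x\le1$. Comparing the two bounds proves the lemma. $\square$

\subsection{Learning the templates one by one}\label{one}

Fix a positive integer $\lambda$ and take
\begin{equation}\label{n}
n=\lambda(d+\kappa)/\kappa,\qquad N=\lceil6n\rceil=O(\lambda d/K).
\end{equation}
Heterodyne detection of each template gives $v_j=\sqrt\kappa\,g_j+w_j$, with
independent standard Gaussian vectors $w_j$. These are poor estimates of the
templates when $K\ll d$, but they define modes $u_j=v_j/|v_j|$ in which to look at
the input. Put $z_j=\ip{g_j}f$. The amplitude of $\coh{\sqrt n f}$ in mode $u_j$ is
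$\sqrt\lambda\,b_j$, where
\begin{equation}
b_j=\frac{\sqrt{d+\kappa}}{|v_j|}\Big(z_j+\frac{\ip{w_j}f}{\sqrt\kappa}\Big).
\end{equation}
Let $\Delta=\max_j|b_j-z_j|$. The Gaussian tail of $\ip{w_j}f$ and Bernstein's
inequality for $|v_j|^2$, whose mean is $d+\kappa$, give
\begin{equation}\label{Delta}
\Pr(\Delta>\theta)\le CMe^{-cK\theta^2}\qquad(0<\theta\le1).
\end{equation}

The classifier splits one copy of $\coh{\sqrt nf}$ into $\lambda$ equal pulses. It
applies Lemma~\ref{select} with $T=\lambda$ and $\beta=\eps$, taking for $E_j$ the
projector onto the event that mode $u_j$ of a pulse is not empty. Thus
$\mu_j=\phi(|b_j|^2)$ with $\phi(x)=1-e^{-x}$. If $\Delta\le1$, then
$|\mu_j-\phi(F_j)|\le3\Delta$. The slope of $\phi$ on $[0,1]$ lies between $1/e$ and
$1$. Hence, conditionally on the classical data collected earlier, for any
screening tests and any $i$,
\begin{equation}\label{loss}
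F_*-\E F_J\le e\Big[F_*-F_i+6\Delta+\frac\eps2+
\frac{\log(1+s)+(1-\tr\sigma P_i)L}{\eps\lambda}\Big].
\end{equation}

Now use no screening, that is, $P_j=I$ and $s=M$. Take $i=j_*$ and
$\lambda=\lceil L/\eps^2\rceil$. Equation~(\ref{Delta}) gives
$\E\min\{\Delta,1\}\le C\sqrt{L/K}=O(\eps)$, so the loss is $O(\eps)$. The learning
POM is a product over templates, and Eq.~(\ref{sepU}) follows from Eq.~(\ref{n}).

\subsection{The limit of separable learning}\label{seplimit}

All our lower bounds hide the best template at a uniformly random position $H$ and
use the following form of Fano's inequality.

\begin{lemma}\label{fano}
Let $\omega_0,\dots,\omega_M$ be states, and let $H$ be uniform on $\{1,\dots,M\}$.
If a measurement on $\omega_H$ returns $H$ with probability at least $3/4$, then
\begin{equation}
\max_j\tfrac12\|\omega_j-\omega_0\|_1\ge\tfrac14,\qquad
\max_jD(\omega_j\|\omega_0)\ge L/6 .
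\end{equation}
\end{lemma}

\emph{Proof.} On $\omega_0$ the same measurement returns $H$ with probability
$1/M\le1/2$. Apply data processing to the event that it returns $H$. The binary
relative entropy of $3/4$ with respect to $1/M$ is at least $L/6$ for all
$M\ge2$. $\square$
\medskip

Fix $M,K,\eps$ and $\nu>0$. Suppose that for infinitely many $d$ there is an
$\eps$-accurate machine with separable learning and $N\le\nu d/2$. We shall show that
\begin{equation}\label{sepgoal}
2400\,K\nu\eps^2\ge L .
\end{equation}
Taking $\nu=L/(4800K\eps^2)$ then gives Eq.~(\ref{sepL}). In this subsection $o(1)$
refers to $d\to\infty$ along these dimensions, and to the trace norm for operators.

Let $x,h_1,\dots,h_M$ be independent standard complex Gaussian vectors in $\C^d$.
Put $p_H=\frac12+10\eps$ and $p_j=\frac12$ for $j\ne H$, and set
\begin{equation}
x_j=\sqrt{p_j}\,x+\sqrt{1-p_j}\,h_j,\qquad f=x/|x|,\qquad g_j=x_j/|x_j| .
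\end{equation}
Then $F_j\to p_j$ in probability, so the machine returns $H$ with probability at
least $0.9-o(1)$. We supply the input as the coherent state $\coh{\sqrt\nu\,x}$, with
density operator $Q(x)$. By (iv) it yields $N$ copies of $f$ with probability
$1-o(1)$.

Let $D_k=\binom{d+k-1}k$. After compression to the symmetric subspaces and
refinement, the learning POM has elements
$q(y)D_K^M\bigotimes_j\proj{\psi_j}$. Here the $\psi_j$ are unit symmetric tensors
of order $K$ that depend on $y$, and $q$ is a probability distribution.
Completeness says that
\begin{equation}\label{complete}
\E_q\bigotimes_j\proj{\psi_j}\ \text{ is the maximally mixed state of the product of the
symmetric subspaces.}
\end{equation}
The product $\prod_j|x_j|^{2K}/(K!D_K)$ tends to $1$ in mean. For given $H$, the
state available to the classifier is therefore
\begin{equation}\label{R}
\sum_yq(y)\proj y\otimes R(y)+o(1),\qquad
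R(y)=\E\Big[Q(x)\prod_j\frac{|\ip{\psi_j}{x_j^{\otimes K}}|^2}{K!}\Big].
\end{equation}

We expand $R(y)$ by a generating function. For one template the result is a Gaussian
version of Chiribella's decomposition of a measure-and-prepare channel into cloning
channels \cite{Chiribella}. Let $\tau=\E Q(x)$ be the thermal state and
$r=\nu/(1+\nu)$. In terms of the creation operators $a_\alpha^\dagger$, define
$A^\dagger(t)=(1+\nu)^{-1/2}\sum_\alpha t_\alpha a_\alpha^\dagger$, with adjoint $A(t)$.
A Gaussian integration gives
\begin{equation}\label{gen1}
\E\big[Q(x)\,e^{\ip sx+\ip xt}\big]
=e^{(1-r)\ip st}\;e^{\sqrt rA^\dagger(t)}\,\tau\,e^{\sqrt rA(s)} .
\end{equation}
Integrating also over the $h_j$, with $s=\sum_j\sqrt{p_j}s_j$ and
$t=\sum_j\sqrt{p_j}t_j$, we obtain
\begin{equation}\label{gen2}
\E\Big[Q(x)\,e^{\sum_j(\ip{s_j}{x_j}+\ip{x_j}{t_j})}\Big]
=\exp\Big[\sum_j(1-rp_j)\ip{s_j}{t_j}+(1-r)\sum_{i\ne j}\sqrt{p_ip_j}\ip{s_i}{t_j}\Big]
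e^{\sqrt rA^\dagger(t)}\tau e^{\sqrt rA(s)} .
\end{equation}
To get $R(y)$, take the part of degree $K$ in each $\bar s_j$ and each $t_j$, multiply
by $K!^M$, and replace $s_j^{\otimes K}$ and $t_j^{\otimes K}$ by $\psi_j$. The
replacement is legitimate because tensor powers span the symmetric subspace.

Define completely positive maps $\mathcal L$ on operators of $k$ systems by
\begin{equation}
\mathcal L\big(\ket{t_1\otimes\cdots\otimes t_k}\bra{s_1\otimes\cdots\otimes s_k}\big)
=A^\dagger(t_1)\cdots A^\dagger(t_k)\,\tau\,A(s_1)\cdots A(s_k),
\end{equation}
and let $\psi_j^{(k)}$ be the $k$-system marginal of $\proj{\psi_j}$. The terms of
Eq.~(\ref{gen2}) that contain no factor $\ip{s_i}{t_j}$ with $i\ne j$ contribute
\begin{equation}\label{mainterm}
\sum_{\mathbf k\in\{0,\dots,K\}^M}B_H(\mathbf k)\,\sigma_{\mathbf k}(y),\qquad
B_H(\mathbf k)=\prod_j\binom K{k_j}(rp_j)^{k_j}(1-rp_j)^{K-k_j},\qquad
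\sigma_{\mathbf k}(y)=\frac{\mathcal L\big(\bigotimes_j\psi_j^{(k_j)}\big)}{\prod_jk_j!}.
\end{equation}
The operators $\sigma_{\mathbf k}(y)$ are positive and do not depend on $H$. On
$k=\sum_jk_j$ systems, $\tr\mathcal L(I)$ is an antinormally ordered moment of $\tau$,
equal to $\E|x|^{2k}=k!D_k$. Since the creation operators commute,
Eq.~(\ref{complete}) gives
\begin{equation}\label{norm}
\E_q\tr\sigma_{\mathbf k}(y)=\frac{k!D_k}{\prod_jk_j!D_{k_j}}=1+o(1).
\end{equation}

It remains to show that the other terms are negligible. Their number and their
coefficients do not depend on $d$. Each is of the form $\mathcal L(X)$, where $X$
arises from $\bigotimes_j\proj{\psi_j}$ by contracting ket indices with bra indices,
and at least one contraction joins $\ket{\psi_j}$ to $\bra{\psi_i}$ with $i\ne j$.
Call such an $X$ \emph{crossed}. Further contractions keep it crossed.

First we bound the Hilbert--Schmidt norm of a crossed $X$. Begin by performing all
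$m\ge1$ contractions between $\ket{\psi_j}$ and $\bra{\psi_i}$. The result has squared
norm $\tr\psi_i^{(m)}\psi_j^{(m)}$. Then attach the remaining unit tensors one at a
time. By the Cauchy--Schwarz inequality the norm does not increase. Thus
Eq.~(\ref{complete}) implies
\begin{equation}\label{cross}
\E_q\|X\|_2^2\le\E_q\tr\psi_i^{(m)}\psi_j^{(m)}=1/D_m\le1/d .
\end{equation}
This estimate is where separability is decisive.

Next we pass to the trace norm of $\mathcal L(X)$. Move the scalar factor in
Eq.~(\ref{gen1}) to the left side and compare coefficients. This gives
$\mathcal L(X)=\E[Q(x)\pi_X(x)]$, where $\pi_X$ is a linear combination, with
coefficients independent of $d$, of polynomials
$\bra{x^{\otimes k'}}X'\ket{x^{\otimes k'}}$. Here $X'$ ranges over $X$ and its
contractions. By Wick's theorem, the mean square of such a polynomial is a sum of
$(2k')!$ terms. Each term is an inner product of two contractions of $X'$, up to a
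permutation of indices. It follows from Eq.~(\ref{cross}) that
\begin{equation}
\E_q\|\mathcal L(X)\|_1\le\big(\E_q\E|\pi_X(x)|^2\big)^{1/2}=o(1).
\end{equation}

By Eqs.~(\ref{R}), (\ref{mainterm}) and (\ref{norm}), the classifier's state is
within $o(1)$ of $\sum_{\mathbf k}B_H(\mathbf k)\Sigma_{\mathbf k}$, for normalized
states $\Sigma_{\mathbf k}$ that do not depend on $H$. For large $d$, one can
therefore find $H$ from the classical sample $\mathbf k\sim B_H$ with probability at
least $3/4$, by preparing $\Sigma_{\mathbf k}$ and running the classifier. Let $B_0$
be the law with all $p_j=\frac12$. Bounding relative entropy by $\chi^2$ divergence,
\begin{equation}\label{binom}
D(B_j\|B_0)\le K\frac{(10\eps r)^2}{(r/2)(1-r/2)}\le400Kr\eps^2 .
\end{equation}
Since $r\le\nu$, Lemma~\ref{fano} gives Eq.~(\ref{sepgoal}).

\subsection{Entangled learning}

In the example just considered, the best template shows itself as a small excess of
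counts over a bright background, which is produced by the other templates with large
fidelity. But many templates can be close to one input only if they overlap each
other. An entangled measurement can learn these overlaps, including their phases.
The classifier can then predict the background and cancel it by a displacement, as
in Kennedy's receiver \cite{Kennedy}. Against the dark background that remains,
each photon suppresses false alarms by a power of $K$.

Assume $K\ge(L/\eps)^C$ with $C$ large, and put
\begin{equation}
k=3+\Big\lceil\frac{20L}{\log K}\Big\rceil,\qquad
\lambda=\Big\lceil\frac{k+\ell}{\eps^2}\Big\rceil .
\end{equation}
With $N$ as in Eq.~(\ref{n}), this is the number of copies claimed in
Eq.~(\ref{scU}). Let $\delta$ be a power of two with $K^{-1/10}\le\delta<2K^{-1/10}$.
We use the scales $\Theta=\{1,\frac12,\frac14,\dots,\delta\}$ and the integers
$t_\theta=\lceil L/\theta^4\rceil\le3L/\theta^4$. The assumption on $K$ ensures that
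\begin{equation}\label{small}
\delta\le\eps,\qquad169\lambda\delta\le1,\qquad\delta\le K^{-1/20}.
\end{equation}

\emph{Step 1: learning.} The first coherent copy of each template is measured as in
Sec.~\ref{one}, giving the modes $u_j$. Except with probability $O(\eps)$,
\begin{equation}\label{modes}
\Delta\le\delta,\qquad|\ip{u_i}{u_j}|\le1/t_\delta\quad(i\ne j).
\end{equation}
The first bound follows from Eq.~(\ref{Delta}). For the second, write
\[
\ip{v_i}{v_j}=\kappa\ip{g_i}{g_j}+\sqrt\kappa\,(\ip{g_i}{w_j}+\ip{w_i}{g_j})+\ip{w_i}{w_j}.
\]
Except with probability $CM^2e^{-c\sqrt K}$, all these quantities are
$O(K+K^{1/4}\sqrt d)$ and all $|v_j|^2\ge d/2$. As $d\ge K^{3/2}$, we get
$|\ip{u_i}{u_j}|\le CK^{-1/2}$, while $t_\delta\le3LK^{2/5}$.

The second coherent copy of each template is split into $\lfloor\kappa\rfloor$ pulses
$\coh{g_j}$ of mean photon number one. In each pulse, we replace the sectors with two
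or more photons by a flag state, which makes the space finite-dimensional. Write
$\ket\alpha$ for one photon in mode $\alpha$. For $i\ne j$ the operator
\begin{equation}
\sum_{\alpha=1}^d\ket\alpha\bra{\rm vac}_i\otimes\ket{\rm vac}\bra\alpha_j
\end{equation}
has norm one and expectation $e^{-2}\ip{g_i}{g_j}$. Apply shadow tomography to the
Hermitian and anti-Hermitian parts of these operators. It needs
$O(\delta^{-4}L\log(M/\eps))\le\lfloor\kappa\rfloor$ pulses per template to produce a
matrix $G$, with $G_{jj}=1$, such that
\begin{equation}\label{gram}
|G_{ij}-\ip{g_i}{g_j}|\le\delta^2/2\qquad\text{for all }i,j,
\end{equation}
except with probability $\eps$. This is the only entangled part of the learning POM.
The record consists of $G$ and the $u_j$. From now on we condition on a record that
satisfies Eqs.~(\ref{modes}) and (\ref{gram}).

\emph{Step 2: a short list of possible overlap vectors.} For $\theta\in\Theta$, let
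$\mathcal N_\theta\subset\C^M$ consist of all vectors $p$ of the form
\begin{equation}
p_j=\frac\theta{\sqrt2}\sum_{m=1}^R\zeta_mG_{j\,j_m},\qquad
0\le R\le2/\theta^2,\quad\zeta_m\in\{\pm1,\pm i\},\quad1\le j_m\le M .
\end{equation}
Then $\log|\mathcal N_\theta|\le2\theta^{-2}\log(4M+1)\le8L/\theta^2$. We claim that
\begin{equation}\label{net}
\text{some }p^\theta\in\mathcal N_\theta\text{ satisfies }\|p^\theta-z\|_\infty\le2\theta .
\end{equation}
This is the perceptron argument for covering numbers \cite{Zhang}. Start from $x=0$.
While $|\ip{g_j}{f-x}|>\theta$ for some $j$, choose $\zeta\in\{\pm1,\pm i\}$ with
${\rm Re}\,\ip{\zeta g_j}{f-x}>\theta/\sqrt2$ and add $\theta\zeta g_j/\sqrt2$ to $x$.
Each step lowers $|f-x|^2$ by at least $\theta^2/2$, so there are at most $2/\theta^2$
steps. At the end $|z_j-\ip{g_j}x|\le\theta$ for all $j$. Replacing the true overlaps
in $\ip{g_j}x$ by entries of $G$ changes it by at most
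$\delta^2/(\sqrt2\theta)\le\theta$, which proves Eq.~(\ref{net}).

\emph{Step 3: predicting almost all the amplitudes.} The classifier applies heterodyne
detection to one copy of $\coh{\sqrt nf}$ and computes
\begin{equation}
y_j=\ip{u_j}{\sqrt nf+\xi}/\sqrt\lambda=b_j+\ip{u_j}\xi/\sqrt\lambda .
\end{equation}
The individual $y_j$ are too noisy for a union bound over $M$ indices, but averages
of them are not. We use a minimum-distance estimate in the manner of Yatracos
\cite{Yatracos}.

Consider each pair $p,p'\in\mathcal N_\theta$ with $|p_j-p'_j|>8\theta$ for at least
$t_\theta$ indices. Fix a set $X$ of exactly $t_\theta$ such indices, let $\zeta_j$ be
the phase of $p_j-p_j'$, and define the functional
\begin{equation}
\Phi(a)=\frac1{t_\theta}\sum_{j\in X}{\rm Re}(\bar\zeta_ja_j),\qquad a\in\C^M .
\end{equation}
Then $\Phi(p-p')>8\theta$. Let $\mathcal F_\theta$ be the family of these functionals,
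so that $\log|\mathcal F_\theta|\le16L/\theta^2$. Equation~(\ref{modes}) gives
$|\sum_{j\in X}\zeta_ju_j|^2\le2t_\theta$. Hence $\Phi(y-b)$ is a centered Gaussian
variable of variance at most $1/(\lambda t_\theta)$. We conclude that
\begin{equation}\label{noise}
|\Phi(y-b)|\le\theta\qquad\text{for all }\theta\in\Theta,\ \Phi\in\mathcal F_\theta,
\end{equation}
except with probability $\sum_\theta2\exp[-(\lambda/2-16)L/\theta^2]\le\eps$. Condition
on Eq.~(\ref{noise}).

Say that $p\in\mathcal N_\theta$ \emph{passes} if $|\Phi(y-p)|\le4\theta$ for all
$\Phi\in\mathcal F_\theta$. The vector $p^\theta$ passes, because
$\|p^\theta-b\|_\infty\le3\theta$. Two passing vectors differ by more than $8\theta$ in
fewer than $t_\theta$ coordinates, since otherwise their own functional would give a
contradiction.

The classifier now picks any $\tilde z\in\C^M$ which, for every $\theta\in\Theta$, is
within $2\theta$ of a passing element of $\mathcal N_\theta$ in the maximum norm. Such
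a vector exists, since $z$ is one. At each scale, $|\tilde z_j-z_j|\le12\theta$ with
fewer than $t_\theta$ exceptions. The residuals $r_j=|b_j-\tilde z_j|$ therefore satisfy
\begin{equation}\label{residual}
\#\{j:r_j>13\theta\}<t_\theta\qquad\text{for every }\theta\in\Theta .
\end{equation}

\emph{Step 4: screening the exceptions.} Choose $\theta_*\in\Theta$ with
$\eps\le\theta_*<2\eps$. Let $\mathcal T$ consist of the $t_{\theta_*}$ indices with the
largest $|\tilde z_j|$, or of all indices if there are fewer. Take a second copy of
$\coh{\sqrt nf}$ as the system $A$ of Lemma~\ref{select}. For $j\in\mathcal T$ put
$P_j=I$. For $j\notin\mathcal T$, let $P_j$ project onto the event that mode $u_j$,
displaced by $-\sqrt\lambda\,\tilde z_j$, contains at least $k$ photons. Then
\begin{equation}
\tr\sigma P_j=\Pr\big({\rm Poisson}(\lambda r_j^2)\ge k\big)
\le\min\{(\lambda r_j^2)^k,(\lambda r_j^2)^3\}\qquad(j\notin\mathcal T).
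\end{equation}

We sum this over three groups of indices. If $r_j\le13\delta$, Eq.~(\ref{small})
bounds the term by $\delta^k\le K^{-k/20}\le1/M$. For each $\theta\in\Theta$ below $1$,
the indices with $13\theta<r_j\le26\theta$ contribute at most
$t_\theta(676\lambda\theta^2)^3\le CL\lambda^3\theta^2$, by Eq.~(\ref{residual}). Fewer
than $t_1$ indices have $r_j>13$. Altogether
\begin{equation}\label{s}
s\le t_{\theta_*}+1+CL\lambda^3,\qquad\text{and so}\qquad\log(1+s)\le C\ell .
\end{equation}

We also need one good index $i$ that survives the screening. There are three cases.
\begin{itemize}
\item[(a)] If $j_*\in\mathcal T$, take $i=j_*$.
\item[(b)] If $j_*\notin\mathcal T$ and $r_{j_*}>13\theta_*$, again take $i=j_*$. The
Poisson mean $\lambda r_i^2$ exceeds $169(k+\ell)$, so the Chernoff bound gives
$1-\tr\sigma P_i\le e^{-\lambda r_i^2/8}\le e^{-\ell}\le1/L$.
\item[(c)] If $j_*\notin\mathcal T$ and $r_{j_*}\le13\theta_*$, then by
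Eq.~(\ref{residual}) some $i\in\mathcal T$ has $r_i\le13\theta_*$. Since
$|\tilde z_i|\ge|\tilde z_{j_*}|$, we get $|z_i|\ge|z_{j_*}|-28\theta_*$, and hence
$F_i\ge F_*-56\theta_*$.
\end{itemize}
In every case $F_*-F_i\le112\eps$ and $(1-\tr\sigma P_i)L\le1$.

Finally, the classifier of Sec.~\ref{one} is run on the third copy of
$\coh{\sqrt nf}$ with these screening tests. Since $\lambda\ge\ell/\eps^2$ and
$\Delta\le\eps$, Eqs.~(\ref{loss}) and (\ref{s}) bound its loss by $O(\eps)$. The
events excluded along the way have total probability $O(\eps)$, and on them the machine
may answer arbitrarily. This proves Eq.~(\ref{scU}). The modes $u_j$ were never required
to be linearly independent, so $M$ may be much larger than $d$.

\subsection{The limit of arbitrary learning}\label{anylimit}

The background cannot be made completely dark, because the input may contain a
component about which the templates say nothing. We now show that this limits the gain
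to the one just obtained.

Write $\C^d=\C e_0\oplus\C^D$ with $D=d-1$, and assume $D\ge C_1L/\eps^2$ for a large
constant $C_1$. Let $w,h_1,\dots,h_M$ be independent vectors with the complex Gaussian
law $\gamma$ on $\C^D$ of covariance $I/D$. With $\eta=80\eps$, take
\begin{equation}\label{instance}
g_j\propto e_0+h_j,\qquad f\propto\tilde f=e_0+w+\eta h_H .
\end{equation}
With probability at least $0.99$, the quantities $|\ip{h_j}w|$, $||h_j|^2-1|$,
$||w|^2-1|$ and, for $j\ne H$, $|\ip{h_j}{h_H}|$ are all at most $\eta/100$. Then
$|\tilde f|^2\le6$, and for $j\ne H$
\begin{equation}
F_H-F_j\ge\frac16\Big[\frac{(1+0.98\eta)^2}{2+0.01\eta}-\frac{(1+0.02\eta)^2}{2-0.01\eta}\Big]
\ge\frac\eta8=10\eps .
\end{equation}
We supply the input as $\coh{\sqrt n\tilde f}$, now with $n=10N$. It yields $N$ copies
of $f$ with probability at least $0.99$. An $\eps$-accurate machine therefore finds $H$
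with probability at least $3/4$.

Let $\rho(v)$ be the average over $w$ of the coherent state with amplitude
$\sqrt n(e_0+w+v)$. On $\C^D$ it is a displaced thermal state with $n/D$ thermal photons
per mode. The logarithm of a thermal state is affine in the photon number, which gives
the first of the relations
\begin{equation}\label{thermal}
D(\rho(v)\|\rho(v'))=n|v-v'|^2\log(1+D/n),\qquad
\tfrac12\|\rho(v)-\rho(v')\|_1\le\sqrt n\,|v-v'| .
\end{equation}
The second follows by convexity from the overlap of coherent states.

Let $Y$ be the outcome of an arbitrary learning POM. Its joint law with the templates
does not depend on $H$. We show that $Y$ moves the distribution of each $h_j$ very
little. Since the other templates are independent of $h_j$, averaging over them shows
that $P(y|h_j)$ is the outcome law of a POM on $g_j^{\otimes K}$. The derivative of
$g_j$ along any of the $2D$ real coordinates of $h_j$ has norm at most one. The quantum
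Fisher information bound \cite{BC} thus gives
\begin{equation}\label{fisher}
\sum_y\frac{|\nabla P(y|h_j)|^2}{P(y|h_j)}\le8KD .
\end{equation}

Let $\gamma_y$ be the posterior law of $h_j$. Under $\gamma$ each real coordinate has
variance $1/(2D)$. Talagrand's transport inequality \cite{Talagrand} and the Gaussian
logarithmic Sobolev inequality \cite{Gross} bound the quadratic Wasserstein distance by
\begin{equation}
W_2^2(\gamma_y,\gamma)\le\frac1D\,D(\gamma_y\|\gamma)
\le\frac1{4D^2}\int\Big|\nabla\log\frac{d\gamma_y}{d\gamma}\Big|^2d\gamma_y .
\end{equation}
By Bayes' rule, the average of the last integral over $y$ is the average of the left
side of Eq.~(\ref{fisher}) over $h_j$. We can therefore couple $(Y,h_j)$ with a vector
$h'\sim\gamma$ that is \emph{independent of} $Y$, in such a way that
\begin{equation}\label{coupling}
\E|h_j-h'|^2\le2K/D .
\end{equation}

When $H=j$, the classifier holds $\omega_j=\E[\proj Y\otimes\rho(\eta h_j)]$. The state
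$\omega_0=\E[\proj Y\otimes\rho(\eta h')]$ is the same for every $j$. Joint convexity and
Eqs.~(\ref{thermal}) and (\ref{coupling}) give
\begin{equation}\label{two}
\tfrac12\|\omega_j-\omega_0\|_1\le\eta\sqrt{2nK/D},\qquad
D(\omega_j\|\omega_0)\le\frac{2n\eta^2K}D\log(1+D/n).
\end{equation}
Put $x=NK\eps^2/(dL)$ and $a=K\eps^2/L$, so that $d/N=a/x$. Lemma~\ref{fano} turns
Eq.~(\ref{two}) into
\begin{equation}
xL\ge c,\qquad x\log(1+a/x)\ge c .
\end{equation}
Now $x\log(1+a/x)\le x\log(2+a)+x\log(1+1/x)\le x\log(2+a)+\sqrt x$, and therefore
$x\ge c/\log(2+a)$. The two lower bounds on $x$ together give Eq.~(\ref{scL}). Only
$D\ge C_1L/\eps^2$ was used, so this bound holds for every $K$.

\section{Universal Quantum Matching Machine}

When the templates are kept as quantum systems, they can be compared with the input
directly. Apply Lemma~\ref{select} with
$\rho=\proj f\otimes\bigotimes_j\proj{g_j}$, $T=\min\{N,K\}$ and $P_j=I$. For $E_j$ take
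the projector onto the symmetric subspace of the input and the $j$th template, so that
$\mu_j=(1+F_j)/2$. The choice $\beta=\sqrt{2\log(M+1)/T}$ gives
\begin{equation}
F_*-\E F_J\le\sqrt{\frac{8\log(M+1)}{\min\{N,K\}}}
\end{equation}
in every dimension. This proves the upper bound in Eq.~(\ref{qm}).

For the lower bound on $N$, use the states of Eq.~(\ref{instance}) in a subspace with
$D=\lceil C_1L/\eps^2\rceil$, and reveal $Y=(h_1,\dots,h_M)$ to the machine. It can then
prepare the templates itself, so the argument of Sec.~\ref{anylimit} applies to a fully
quantum machine. We take $h'$ independent of $Y$, and Eq.~(\ref{coupling}) is replaced by
$\E|h_j-h'|^2=2$. Lemma~\ref{fano} gives
\begin{equation}
L/6\le2n\eta^2\log(1+D/n)\le2\eta^2\sqrt{nD},
\end{equation}
and hence $N\ge cL/\eps^2$.

For the lower bound on $K$, let $f=\ket0$ be known and let
$g_j=\sqrt{p_j}\ket0+e^{i\varphi_j}\sqrt{1-p_j}\ket1$. Here the phases are independent and
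uniform, and the $p_j$ are as in Sec.~\ref{seplimit}. An $\eps$-accurate machine finds $H$
with probability at least $0.9$. After averaging over $\varphi_j$, the state
$g_j^{\otimes K}$ is a mixture of fixed orthogonal states with binomial weights of
parameters $K$ and $p_j$. Equation~(\ref{binom}) with $r=1$ and Lemma~\ref{fano} give
$K\ge L/(2400\eps^2)$. This completes the proof of Theorem~\ref{main}.

\section{Concluding remarks}

We have compared three ways of using quantum templates, and Eq.~(\ref{law}) shows that
they have three different costs. Keeping the templates in a quantum memory removes the
dependence on the dimension, which is exponential in the number of qubits. If only a
classical record is kept, entanglement between the templates during learning is still
worth a factor $\log K$ in the range of Eq.~(\ref{law}). The useful extra content of the
record is the Gram matrix of the templates. It tells the classifier which patterns of
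near matches are possible, so that only the exceptions have to be detected.

The theorem also covers equal numbers of copies. If $N=K$ and $d\ge(L/\eps)^C$ for a
large enough $C$, then Eqs.~(\ref{scU}) and (\ref{scL}) place the requirement of a
semiclassical machine between
\begin{equation}
\frac c\eps\sqrt{d\Big(1+\frac{\log M}{\log d}\Big)}\qquad\text{and}\qquad
\frac C\eps\sqrt{d\Big(\ell+\frac{\log M}{\log d}\Big)} .
\end{equation}
Thus, up to a factor $\sqrt\ell$, finding the best of polynomially many templates in $d$
costs no more than estimating a single overlap with classical communication \cite{ALL}.

Several questions remain open. We do not know how much of the additive term $\ell$ in
Eq.~(\ref{scU}) is necessary, or whether the logarithmic gain persists when $K$ is below
$(L/\eps)^C$. The lower bound for separable learning is proved only for $d$ large in
terms of the other parameters. Its templates are correlated, so it does not decide the
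Bayesian question of Ref.~\cite{SC} for independent qubit templates. Finally, we have
counted copies and not gates. It would be interesting to know whether the $K\log K$ law
can be reached by circuits of size polynomial in $M$, $d$ and $1/\eps$.

\end{document}
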